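\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Direct Data-Driven Discounted LQR with the Experiment Charged:\\
An $\exp(\Theta(\sqrt{\log J^*}))$ Worst-Case Cost Ratio\\
for Norm-Bounded Systems of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the discounted linear quadratic regulator (LQR) for an unknown system when the inputs that generate the data are charged to the same cost. The dimensions, the initial state, the discount factor $\gamma<1$, the positive definite weights and the nonsingular Gaussian noise covariance are fixed, and the system matrices have norm at most $M\ge2$. A direct data-driven policy is constructed that knows only the dimensions and $\gamma$. On every such system whose model-based optimal cost $J^*$ is finite, its expected cost is at most $CJ^*\exp(\alpha\sqrt{\log M\,\log(2+J^*)})$. Here $\alpha$ depends only on the dimensions, and $C$ only on $M$ and the fixed quantities. Controllability, a stability margin and an initial stabilizing gain are not required. Conversely, if $M\ge1/\gamma$ and $\bar J$ is large, every policy loses at least a constant times $\exp(\frac12\sqrt{\log M\,\log\bar J})$ on some system with $J^*\le\bar J$. The upper bound is therefore optimal up to the values of $\alpha$ and $C$. Its main ingredient is an error bound for a data-based gain whose constants do not deteriorate near marginal stability or loss of controllability. The guarantees concern the discounted cost, and mean square stability is not claimed.
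\end{abstract}

\noindent\textbf{Keywords:} Direct data-driven control, linear quadratic regulator, discount factor, suboptimality gap, competitive ratio.

\section{Introduction}
A data-driven controller is computed from measured trajectories instead of a given model. Indirect methods estimate the system matrices and design for the estimate, and their accuracy is governed by perturbation bounds for the Riccati equation \cite{mania,simchowitz}. Direct methods write the closed loop in terms of the data and optimize over that representation \cite{depersis,deepc,dorfler}. In both families, performance is usually evaluated after the experiment has ended. The same convention underlies recent lower bounds for offline design \cite{he}.

For the discounted linear quadratic regulator (LQR), Esmzad and Modares \cite{esmzad} propose a one-shot direct design based on a Bellman inequality with a penalty $G^\top G$ on the data coefficients. Their bound on the suboptimality gap involves the discount factor, the signal-to-noise ratio and the size of the excitation, and they name the online generation of informative data as a direction for future work. The excitation is not part of their cost. Under discounting this matters, because an experiment occupies the most heavily weighted steps and cannot be amortized over a long run. It is natural to ask how large the gap is when the experiment is charged.

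Regret analysis does charge for exploration \cite{abbasi,lale,liu}. Its focus is the growth of regret with the horizon, and the dependence on how hard the system is to control enters through constants and a start-up cost. With discounting, the start-up cost is the dominant term. The closest general result is the black-box controller of Chen and Hazan \cite{chen}. It requires controllability and known bounds on the system norms and on the norm $\kappa$ of the inverse controllability Gramian. With $m$ inputs, its last identification pulse alone exceeds $\kappa^{12m}$, whereas the model-based optimal cost $J^*$ is $O(\kappa)$ for bounded systems of fixed dimension. Ho and Doyle \cite{ho} stabilize fully actuated systems without prior bounds. Bounded ratios to the known-model cost have been obtained for scalar finite-horizon problems with an unknown drift \cite{carruth1} or an unknown input gain \cite{carruth2}. The author knows of no earlier bound of the form $(J^*)^{1+o(1)}$ for general stabilizable systems with both matrices unknown.

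The aim of this paper is to prove such a bound and to identify the order of the $o(1)$ term. Let the dimensions, initial state, discount factor $\gamma$, weights and Gaussian noise law be fixed, and let $\norm{A},\norm{B}\le M$ with $M\ge\max\{2,1/\gamma\}$. Over all such systems with $J^*\le\bar J$, the smallest achievable worst-case value of $J/J^*$ is shown to be
\[
\exp\Bigl(\Theta\bigl(\sqrt{\log M\,\log\bar J}\bigr)\Bigr)\qquad\text{as }\bar J\to\infty,
\]
where the constants in $\Theta$ depend only on the dimensions. The upper bound is attained by a single policy that knows neither $M$ nor $\bar J$. The lower bound holds even if only one entry of $B$ is unknown.

The policy repeatedly solves a data-based Bellman equation containing the penalty of \cite{esmzad} and a slack variable. It then adds an excitation whose energy is set by the largest cost it has predicted so far. The difficulty in the analysis is that the optimal closed loop may be arbitrarily slow and the data arbitrarily close to rank deficient, so standard perturbation bounds lose powers of $J^*$. This loss is avoided by showing that the optimal first input is determined, up to a small error, by short trajectories that start and end at the origin. Persistently exciting data represent these trajectories whether or not the system is controllable.

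Section 2 states the problem and proves two uniform properties of the model-based solution. Section 3 analyzes one batch of data. Section 4 presents the policy and bounds its cost along every disturbance realization. Section 5 proves the upper and lower bounds on the gap, and Section 6 concludes.

\medskip
\noindent\textbf{Notations and Definitions.} The symbol $|\cdot|$ is the Euclidean norm, and $\mathbf e_i$ is the $i$th unit vector. For a matrix, $\norm{\cdot}$ is the spectral norm and $\sigma_{\min}$ is the smallest singular value. For sequences, $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ are the $\ell_2$ norm and inner product. A sequence $(z_j)_{j\ge0}$ is identified with the series $z(s)=\sum_jz_js^j$. For a scalar polynomial $h$, $\norm{h}_1$ is the sum of the moduli of its coefficients. Logarithms are natural.

\begin{definition}
A \emph{policy} $\pi$ chooses $u_k$ as a measurable function of $x_0,u_0,\dots,u_{k-1},x_k$ and of a random seed that is independent of the noise.
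\end{definition}

\section{Model-Based LQR Formulation}
\subsection{Problem Statement}
Consider the system and the cost
\begin{align}
x_{k+1}&=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\label{eq:sys}\\
J(\pi)&=\sum_{k=0}^\infty\gamma^k\,\mathbb E\bigl[x_k^\top Qx_k+u_k^\top Ru_k\bigr],\label{eq:cost}
\end{align}
with $Q\succ0$, $R\succ0$ and $0<\gamma<1$. No data are available before time $0$.

\begin{assumption}\label{as:noise}
The initial state is deterministic, and the $w_k$ are independent with law $\mathcal N(0,W)$, where $W\succ0$.
\end{assumption}

\begin{assumption}\label{as:sys}
The pair $(\sqrt\gamma A,B)$ is stabilizable, and $\norm A,\norm B\le M$ for some $M\ge2$.
\end{assumption}

Let $J^*=\inf_\pi J(\pi)$ be the optimal cost when $(A,B)$ is known. Under Assumption \ref{as:noise}, the stabilizability condition is equivalent to $J^*<\infty$.

\begin{problem}
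Determine the growth in $\bar J$ of $\inf_\pi\Gamma(\pi,M,\bar J)$, where
\[
\Gamma(\pi,M,\bar J)=\sup\bigl\{J(\pi)/J^*:\ \norm A,\norm B\le M,\ J^*\le\bar J\bigr\}.
\]
\end{problem}

Two kinds of constants are used, and their values may change between occurrences. The letter $c$ denotes a positive power of $M$ whose exponent depends only on $n$ and $m$. Since $M\ge2$, it absorbs every factor that depends only on the dimensions. The letter $C$ denotes a constant depending only on $n,m,M,\gamma,Q,R,W,x_0$.

\subsection{Uniform Properties of the Model-Based Solution}
Replacing $Q$ and $R$ by identity matrices changes the cost of every policy by at most a fixed factor. The discount can then be removed by the substitution
\begin{equation}\label{eq:scale}
x_k\leftarrow\gamma^{k/2}x_k,\quad u_k\leftarrow\gamma^{k/2}u_k,\quad (A,B)\leftarrow\sqrt\gamma\,(A,B),\quad d_k=\gamma^{(k+1)/2}w_k .
\end{equation}
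From here to the end of Section 4, all variables are the scaled ones. Thus $x_{k+1}=Ax_k+Bu_k+d_k$, the pair $(A,B)$ is stabilizable with $\norm A,\norm B\le M$, and the realized cost is $\sum_k|z_k|^2$ with $z_k=(u_k,x_k)$.

Let $P\succeq I$ be the stabilizing solution of the Riccati equation with identity weights, and put
\[
\Psi=I+B^\top PB,\quad K=-\Psi^{-1}B^\top PA,\quad L=A+BK,\quad V(x)=\sqrt{x^\top Px},\quad\mu=\sqrt{\norm P}.
\]
The eigenvalues of $L$ lie in the open unit disc. Completing the square gives, for all $z=(u,x)$,
\begin{equation}\label{eq:ric}
|z|^2+V(Ax+Bu)^2=V(x)^2+(u-Kx)^\top\Psi(u-Kx).
\end{equation}
The \emph{residuals} of a sequence $z_j=(u_j,x_j)$ are $e_j=x_{j+1}-Ax_j-Bu_j$. A \emph{trajectory} is a sequence with zero residuals, and a \emph{loop} is a trajectory with $x_0=0$ and $z_j=0$ for $j>n$. Trajectories from the origin are the solutions of $(I-sA)x(s)=sBu(s)$, so they remain trajectories when multiplied by a real scalar polynomial.

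For a unit vector $v\in\mathbb R^m$, the \emph{pulse response} $y$ is the trajectory from the origin that applies $v$ and then follows the optimal gain:
\[
y_0=(v,0),\qquad y_j=(K\xi_j,\xi_j),\quad \xi_j=L^{j-1}Bv\quad(j\ge1).
\]

\begin{lemma}\label{lem:basic}
The following hold for every stabilizable pair with $\norm A,\norm B\le M$.
\begin{enumerate}
\item[(i)] $\norm\Psi\le c$, \ $|Kx|\le V(x)$, \ and \ $V(Ax+Bu)\le c\,(V(x)+|u|)$.
\item[(ii)] Every square summable sequence $z$ with $x_0=0$ and residuals $e$ satisfies
\[
\bigl|v^\top\Psi u_0-\langle y,z\rangle\bigr|\le c\,\mu\norm e .
\]
\item[(iii)] $|y(s)|^2=v^\top\Psi v\le c$ for $|s|=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The polynomials $u(s)=\det(I-sA)v$ and $x(s)=s\operatorname{adj}(I-sA)Bv$ form a loop with $u_0=v$ and norm at most $c$. Summing \eqref{eq:ric} along this loop gives $v^\top\Psi v\le c$. Taking $u=Kx$ in \eqref{eq:ric} gives $|Kx|\le V(x)$. The third bound follows from these two and \eqref{eq:ric}.

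(ii) Polarize \eqref{eq:ric}, apply it to the pair $(y_j,z_j)$, and sum over $j$. The terms $\xi_j^\top Px_j$ cancel, and the term with $\Psi$ is nonzero only for $j=0$. Hence
\begin{equation}\label{eq:polar}
\langle y,z\rangle-v^\top\Psi u_0=\sum_{j\ge0}\xi_{j+1}^\top Pe_j .
\end{equation}
Since $V(e_j)\le\mu|e_j|$, it suffices to show that $\sum_jV(\xi_j)^2\le c$. Start at the origin and apply $u_j=Kx_j+\Psi^{-1/2}a_j$ with arbitrary $a_j$ and no disturbance. By \eqref{eq:ric}, $V(x_k)^2\le\sum_{j<k}|a_j|^2$. The matrix with block columns $P^{1/2}L^jB\Psi^{-1/2}$, $0\le j<k$, therefore has norm at most one. It has $n$ rows, so its squared Frobenius norm is at most $n$. Consequently $\sum_jV(\xi_j)^2\le n\,v^\top\Psi v\le c$.

(iii) Take $z(s)=s^iy(s)$ in \eqref{eq:polar}. The autocorrelation of $y$ equals $v^\top\Psi v$ at lag $i=0$ and vanishes at all other lags.
\end{proof}

By (ii), pairing with $y$ reads off the first input of a sequence. The response $y$ can decay arbitrarily slowly. Nevertheless, it is approximated by combinations of delayed loops at a rate that is uniform over the systems.

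\begin{lemma}\label{lem:loop}
For every integer $T\ge1$ there are a loop $\ell$ and a real polynomial $h$ such that
\[
\norm\ell\le c,\qquad\deg h\le n(T-1),\qquad\norm h_1\le T^n,\qquad\norm{y-h\ell}\le c\,T^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $L$, and put $\ell(s)=\det(I-sL)\,y(s)$. This is a polynomial of degree at most $n$, and hence a loop. By Lemma \ref{lem:basic}(iii), $\norm\ell\le c$. Define
\[
h(s)=\prod_{i=1}^nh_T(\theta_is),\qquad h_T(s)=\sum_{l=0}^{T-1}\Bigl(1-\frac lT\Bigr)s^l .
\]
The polynomial $h$ is real because the spectrum is closed under conjugation. It has the stated degree and norm because $|\theta_i|<1$. The identity $(1-s)h_T(s)=1-\frac1T\sum_{l=1}^Ts^l$ gives
\[
h\ell=y\prod_{i=1}^n(1-\phi_i),\qquad\phi_i(s)=\frac1T\sum_{l=1}^T(\theta_is)^l .
\]
On the unit circle $|\phi_i|\le1$, and $\norm{\phi_i}\le T^{-1/2}$. Telescoping the product and using Parseval's identity yields $\norm{1-\prod_i(1-\phi_i)}\le2^nT^{-1/2}$. Lemma \ref{lem:basic}(iii) completes the proof.
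\end{proof}

\section{Data-Based LQR Formulation}
\subsection{What one batch of data represents}
Put $q=m(n+1)$ and $N=q+n$. A batch consists of $N$ consecutive steps of the disturbed system, numbered from zero in this section:
\[
U_0=[u_0\ \cdots\ u_{N-1}],\quad X_0=[x_0\ \cdots\ x_{N-1}],\quad X_1=[x_1\ \cdots\ x_N],\quad Z=\begin{bmatrix}U_0\\X_0\\X_1\end{bmatrix}.
\]
Let $\mathcal H(U_0)$ be the $q\times q$ Hankel matrix with columns $u_{[j]}=(u_j,\dots,u_{j+n})$, $0\le j<q$. The \emph{transitions} of a sequence are the vectors $\zeta_j=(u_j,x_j,x_{j+1})$. For a parameter $\eps>0$, they are measured in the norm
\begin{equation}\label{eq:lev}
|\zeta|_Z^2=\zeta^\top(ZZ^\top+\eps^2I)^{-1}\zeta=\min_g\ \bigl\{|g|^2+\eps^{-2}|\zeta-Zg|^2\bigr\}.
\end{equation}

\begin{assumption}\label{as:data}
The batch satisfies $\sigma:=\sigma_{\min}(\mathcal H(U_0))>0$, and its disturbances satisfy $|d_j|\le\beta\eps$ for some $\beta\ge1$.
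\end{assumption}

The number $\beta$ is not used in the design, and no rank condition is placed on $X_0$. The next lemma adapts the Cayley--Hamilton proof of Willems' fundamental lemma \cite{vanwaarde}. Versions of that lemma without controllability and with a quantitative excitation level appear in \cite{yu} and \cite{coulson}, respectively.

\begin{lemma}\label{lem:data}
Let Assumption \ref{as:data} hold.
\begin{enumerate}
\item[(i)] Every vector $\zeta=(u,x,x^+)$ satisfies $|x^+-Ax-Bu|\le c\beta\eps|\zeta|_Z$.
\item[(ii)] Every transition $\zeta$ of a loop $\ell$ satisfies $|\zeta|_Z\le c\beta\norm\ell/\sigma$.
\item[(iii)] If a trajectory starts at $x_N$ and its inputs have norm at most $\bar u$, then its first $n$ transitions satisfy $|\zeta|_Z\le c\beta(\norm{U_0}+\bar u)/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The columns of $[-B\ \ {-A}\ \ I]Z$ are the disturbances. Apply $[-B\ \ {-A}\ \ I]$ to $\zeta=Zg+(\zeta-Zg)$, with $g$ the minimizer in \eqref{eq:lev}.

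For (ii) and (iii), it suffices by duality to bound $|a^\top\zeta|$ for every $a$ with $|Z^\top a|^2+\eps^2|a|^2\le1$. Let $\sum_{i=0}^n\chi_is^i$ be the characteristic polynomial of $A$, so that $\chi_n=1$ and $|\chi_i|\le c$. Consider any sequence, and express $\zeta_j,\dots,\zeta_{j+n}$ through $x_j$, the inputs and the residuals. The Cayley--Hamilton theorem eliminates $x_j$ and gives
\begin{equation}\label{eq:arx}
\sum_{i=0}^n\chi_i\,a^\top\zeta_{j+i}=f^\top u_{[j]}+\eta_j,\qquad|\eta_j|\le c\,|a|\max_{j\le i\le j+n}|e_i|,
\end{equation}
where $f\in\mathbb R^q$ depends only on $a$, $A$ and $B$. On the batch, $|a^\top\zeta_j|\le1$ and $|\eta_j|\le c\beta$. Using \eqref{eq:arx} for $0\le j<q$ gives $|\mathcal H(U_0)^\top f|\le c\beta$, and hence $|f|\le c\beta/\sigma$.

For (ii), extend the loop by zero to negative times. Then \eqref{eq:arx} holds with $\eta_j=0$, and its instances $j=-n,\dots,0$ bound $a^\top\zeta_0,\dots,a^\top\zeta_n$ successively by $c|f|\norm\ell$.

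For (iii), append the trajectory to the batch and use \eqref{eq:arx} for $j=N-n,\dots,N-1$. This bounds $a^\top\zeta_N,\dots,a^\top\zeta_{N+n-1}$ by $c\beta+c|f|(\norm{U_0}+\bar u)$. The claim follows because $\sigma\le c\norm{U_0}$.
\end{proof}

\subsection{Direct data-driven planning}
Fix an integer $t\ge1$ and set
\begin{equation}\label{eq:par}
\rho=\exp(-t^{-3}),\qquad\lambda=\sigma\,t^{-3n}.
\end{equation}
The \emph{plan from $x$} is the minimizer in
\begin{equation}\label{eq:plan}
\hat V(x)^2=\min\Bigl\{\sum_{j\ge0}\rho^{2j}\bigl(|\hat z_j|^2+\lambda^2|\hat\zeta_j|_Z^2\bigr):\ \hat x_0=x\Bigr\}.
\end{equation}
The minimum is over all sequences $\hat z_j=(\hat u_j,\hat x_j)$, with transitions $\hat\zeta_j$, and no dynamics are imposed. This is a standard LQR problem with input $(\hat u_j,\hat x_{j+1})$ and a positive definite stage cost. Its unique solution has the form $\hat u_j=\hat K\hat x_j$, $\hat x_{j+1}=\hat L\hat x_j$, and is obtained from one Riccati equation of order $n$. Its Bellman equation implies
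\begin{equation}\label{eq:bell}
|\hat Kx|\le\hat V(x),\qquad\hat V(\hat Lx)\le\hat V(x)/\rho\le3\hat V(x).
\end{equation}

\begin{remark}
Write $\hat V(x)^2=x^\top\hat Px$ and $[\hat K;\,I;\,\hat L]=ZG+E$, where $G$ is given by the minimizer in \eqref{eq:lev}. Then
\[
\hat P=I+\hat K^\top\hat K+\rho^2\hat L^\top\hat P\hat L+\lambda^2\bigl(G^\top G+\eps^{-2}E^\top E\bigr).
\]
For $E=0$ this is the Bellman relation of \cite{esmzad} with a different weight on $G^\top G$. Penalized slack variables are familiar from \cite{deepc}. Here the slack acts as a fictitious actuator that makes the plan optimistic, in the spirit of \cite{abeille}.
\end{remark}

\begin{theorem}\label{th:batch}
Let $(A,B)$ be stabilizable with $\norm A,\norm B\le M$, and let Assumption \ref{as:data} hold. Then
\begin{equation}\label{eq:opt}
\hat V(x_N)\le V(x_N)+\frac{c\beta}t\bigl(V(x_N)+\norm{U_0}\bigr).
\end{equation}
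Moreover, for every $x$, the gain and the residuals $\hat e_j$ of the plan from $x$ satisfy
\begin{align}
\Bigl(\sum_j\rho^{2j}|\hat e_j|^2\Bigr)^{1/2}&\le c\beta\,\frac\eps\lambda\,\hat V(x),\label{eq:res}\\
|(\hat K-K)x|&\le\frac{c\beta}t\bigl(V(x)+\hat V(x)\bigr)+c\beta\,\frac{\mu\eps}\lambda\,\hat V(x).\label{eq:gain}
\end{align}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:res} follows from Lemma \ref{lem:data}(i) and \eqref{eq:plan}.

To prove \eqref{eq:opt}, insert into \eqref{eq:plan} the optimal trajectory from $x_N$. It has norm $V(x_N)$ and transitions $\zeta^*_j=[K;\,I;\,L]L^jx_N$. By Newton's interpolation formula, the remainder of $s^j$ modulo the characteristic polynomial of $L$ is
\[
\sum_{i=0}^{n-1}\Delta_{ji}\prod_{l=1}^i(s-\theta_l),
\]
where $\Delta_{ji}$ is the divided difference of $s^j$ at $\theta_1,\dots,\theta_{i+1}$. This is a sum of $\binom ji$ monomials in the eigenvalues, so $|\Delta_{ji}|\le\binom ji$. Thus $\zeta^*_j$ is a combination of $\zeta^*_0,\dots,\zeta^*_{n-1}$ with coefficients of modulus at most $c(j+1)^{n-1}$. Lemma \ref{lem:data}(iii) gives
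\[
|\zeta_j^*|_Z\le c\beta(j+1)^{n-1}\bigl(\norm{U_0}+V(x_N)\bigr)/\sigma .
\]
Since $\sum_j\rho^{2j}(j+1)^{2n-2}\le c\,t^{6n-3}$ and $\lambda/\sigma=t^{-3n}$, inequality \eqref{eq:opt} follows.

To prove \eqref{eq:gain}, consider the damped pair $(\rho A,\rho B)$. Multiplying the $j$th term of a trajectory of $(A,B)$ by $\rho^j$ produces a trajectory of the damped pair. Hence that pair is stabilizable, and its Riccati solution is at most $P$. Let $\Psi_\rho\succeq I$ be its matrix $\Psi$, and let $y$ be its pulse response for a unit vector $v$. Apply Lemma \ref{lem:loop} to the damped pair with $T=t^2$, and put $y'=h\ell$. Then $\norm{y-y'}\le c/t$, $\norm{y'}\le c$, and $y'_j=0$ for $j>nt^2$.

Let $\hat z$ be the plan from $x$, and let $z^*$ be the optimal trajectory of $(A,B)$ from $x$. The sequence $\rho^j(\hat z_j-z_j^*)$ has zero initial state, first input $(\hat K-K)x$, and norm at most $\hat V(x)+V(x)$. Its residuals for the damped pair are $\rho^{j+1}\hat e_j$. Lemma \ref{lem:basic}(ii) and \eqref{eq:res} give
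\begin{equation}\label{eq:split}
|v^\top\Psi_\rho(\hat K-K)x|\le\Bigl|\sum_j\rho^j\hat z_j^\top y_j'\Bigr|+\Bigl|\sum_j\rho^jz_j^{*\top}y_j'\Bigr|+\frac ct\bigl(V(x)+\hat V(x)\bigr)+c\beta\frac{\mu\eps}\lambda\hat V(x).
\end{equation}
Both sums are controlled by optimality. The sequence $y''_j=\rho^{-j}y'_j$ is a finitely supported trajectory of $(A,B)$ from the origin. It is therefore an admissible variation of both $z^*$ and $\hat z$.

Optimality of $z^*$ gives $\langle z^*,y''\rangle=0$. The second sum in \eqref{eq:split} thus equals $\sum_j(\rho^j-\rho^{-j})z_j^{*\top}y'_j$. For $j\le nt^2$ one has $|\rho^j-\rho^{-j}|\le2\sinh(n/t)\le c/t$, so this sum has modulus at most $cV(x)/t$.

Let $\zeta''_j$ be the transitions of $y''$. Optimality of $\hat z$ gives
\[
\sum_j\rho^j\hat z_j^\top y'_j=-\lambda^2\sum_j\rho^{2j}\hat\zeta_j^\top(ZZ^\top+\eps^2I)^{-1}\zeta_j'',
\]
and the right side has modulus at most $\lambda\hat V(x)\sum_j|\zeta''_j|_Z$. Now $y''(s)=h(s/\rho)\ell(s/\rho)$ and $\rho^{-nt^2}\le\exp(n)$. Hence $\ell(s/\rho)$ is a loop of $(A,B)$ with norm at most $c$, and $\norm{h(\cdot/\rho)}_1\le c\,t^{2n}$. Lemma \ref{lem:data}(ii) yields $\sum_j|\zeta''_j|_Z\le c\beta t^{2n}/\sigma$. The first sum in \eqref{eq:split} therefore has modulus at most $c\beta\hat V(x)/t$. Maximizing over $v$ and using $\Psi_\rho\succeq I$ proves \eqref{eq:gain}.
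\end{proof}

\begin{remark}
For bounded $\beta$, both coefficients in \eqref{eq:gain} can be made small as soon as the ratio $\sigma/\eps$ of excitation to noise is large compared with $\norm P^{1/2}$. The bound does not say that $\hat K$ is stabilizing, since the batch may miss an unstable mode. This is why the design is repeated in the next section.
\end{remark}

\section{Self-Exciting Direct Data-Driven LQR}
Episode $t\ge0$ consists of the times $tN\le k<(t+1)N$. Define $p_0,\dots,p_{N-1}\in\mathbb R^m$ by $p_{i(n+1)-1}=\mathbf e_i$ for $i=1,\dots,m$, and $p_j=0$ otherwise. The Hankel matrix of this pulse train is a permutation matrix; see also \cite{alsalti}. Put $\eps_t=\gamma^{tN/4}$.

The policy $\pi^\circ$ applies $p_0,\dots,p_{N-1}$ in episode $0$ and sets $r_0=1$. At the start of each episode $t\ge1$ it performs three steps.
\begin{enumerate}
\item Take episode $t-1$ as the batch, and call its excitation level $\sigma_t$. With $\eps=\eps_t$ and the parameters \eqref{eq:par}, compute the plan $(\hat u_j,\hat x_j)$ from the current state $x_{tN}$.
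\item Set $r_t=\max\{r_{t-1},\hat V(x_{tN})\}$.
\item Apply the inputs
\begin{equation}\label{eq:input}
u_{tN+j}=\hat u_j+i\,\frac{r_t}t\,p_j,\qquad0\le j<N,
\end{equation}
where $i$ is the smallest element of $\{0,1,\dots,q\}$ that maximizes the modulus of the determinant of their Hankel matrix.
\end{enumerate}
Together with the scaling \eqref{eq:scale}, this uses only $n$, $m$ and $\gamma$.

\begin{lemma}\label{lem:pe}
For every $t\ge1$, \ $r_{t-1}/(c\,t^q)\le\sigma_t\le c\,r_{t-1}$. In particular, $\pi^\circ$ is well defined.
\end{lemma}
\begin{proof}
One has $\sigma_1=r_0=1$. By \eqref{eq:bell}, the Hankel matrix of \eqref{eq:input} has norm at most $c\,r_t$. Its determinant is a polynomial of degree $q$ in $i$ with leading coefficient $\pm(r_t/t)^q$. The $q$th finite difference of this polynomial is $\pm q!\,(r_t/t)^q$, so its modulus at some $i\in\{0,\dots,q\}$ is at least $q!\,2^{-q}(r_t/t)^q$. Dividing by $(c\,r_t)^{q-1}$ gives $\sigma_{t+1}\ge r_t/(c\,t^q)$.
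\end{proof}

\begin{theorem}\label{th:path}
Let $(A,B)$ be stabilizable with $\norm A,\norm B\le M$ and $M\ge2$. Let the disturbances be arbitrary subject to $|d_k|\le\beta\eps_{t+1}$ for all $k$ in episode $t$ and all $t\ge0$, where $\beta\ge1$. Then, under $\pi^\circ$,
\[
\sum_{k\ge0}|z_k|^2\le C_\gamma(1+|x_0|)^4\exp(c\beta)\,\norm P\exp\Bigl(\alpha\sqrt{\log M\,\log\norm P}\Bigr),
\]
where $\alpha$ depends only on $n,m$, and $C_\gamma$ only on $n,m,\gamma$.
\end{theorem}
\begin{proof}
The proof tracks the accumulated deviation from the optimal feedback. An episode can increase it substantially only if $r_t$ increases sharply, and optimism limits how often that happens.

\emph{Step 1: the potential.} Define
\[
\omega=\beta^2(1+|x_0|)\Bigl(1+N\sum_{t\ge1}\eps_t\,t^{3n+q+1}\Bigr),\qquad S_t^2=\omega^2\mu^2+\sum_{k<tN}|u_k-Kx_k|^2,
\]
and $D_t^2=S_{t+1}^2-S_t^2$. Then $S_0=\omega\mu\ge1$ and $V(x_0)+\sum_kV(d_k)\le S_0$. Induction on $k$, using \eqref{eq:ric} and the triangle inequality, gives
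\begin{equation}\label{eq:energy}
\Bigl(\sum_{j<k}|z_j|^2+V(x_k)^2\Bigr)^{1/2}\le\Bigl(V(x_0)^2+\norm\Psi\sum_{j<k}|u_j-Kx_j|^2\Bigr)^{1/2}+\sum_{j<k}V(d_j)\le c\,S_t
\end{equation}
for $k\le tN$. It therefore suffices to bound $\sup_tS_t$.

\emph{Step 2: a coarse bound for one episode.} Fix $t\ge1$ and write $\nu=\hat V(x_{tN})$. The batch satisfies Assumption \ref{as:data}, and \eqref{eq:energy} bounds both $V(x_{tN})$ and $\norm{U_0}$ by $cS_t$. By \eqref{eq:opt} and the monotonicity of $S_t$,
\begin{equation}\label{eq:nu}
\nu\le c\,(1+\beta/t)S_t,\qquad r_t\le c\beta S_t .
\end{equation}
By \eqref{eq:bell}, the inputs \eqref{eq:input} have norm at most $c(\nu+r_t/t)\le c(1+\beta/t)S_t$. Applying Lemma \ref{lem:basic}(i) over the $N$ steps of the episode gives
\begin{equation}\label{eq:coarse}
D_t\le c\,(1+\beta/t)S_t .
\end{equation}
The inputs of episode $0$ have norm at most one, so the same argument gives $S_1\le cS_0$.

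\emph{Step 3: a fine bound for one episode.} Put $\varphi=\beta\mu\eps_tr_t/\lambda$. For $j<N$, \eqref{eq:bell} gives $|\hat u_j|\le\hat V(\hat x_j)\le c\nu$. Since $\nu\le r_t$, \eqref{eq:res} gives $V(\hat e_j)\le c\varphi$. The disturbances in the episode satisfy $V(d_k)\le\beta\mu\eps_t\le c\varphi$, because $\lambda\le\sigma_t\le c\,r_t$. Apply Lemma \ref{lem:basic}(i) to the plan, and to the difference between the actual sequence and the plan. For $j<N$ this yields
\[
V(\hat x_j)\le c\,(S_t+\nu+\varphi),\qquad V(x_{tN+j}-\hat x_j)\le c\,(r_t/t+\varphi).
\]
Also,
\[
|u_{tN+j}-Kx_{tN+j}|\le q\,r_t/t+|(\hat K-K)\hat x_j|+V(x_{tN+j}-\hat x_j).
\]
Combining these inequalities with \eqref{eq:gain} and \eqref{eq:nu} gives $D_t\le c(\beta/t)(1+\beta/t)S_t+c\beta\varphi$. By Lemma \ref{lem:pe} and the definition of $\omega$,
\[
\beta\varphi\le c\,\beta^2\mu\,\eps_t\,t^{3n+q}\frac{r_t}{r_{t-1}}\le\frac ct\,S_0\frac{r_t}{r_{t-1}} .
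\]
Therefore
\begin{equation}\label{eq:fine}
D_t\le\frac{c\beta}t\Bigl(1+\frac\beta t\Bigr)S_t+\frac ct\,S_0\frac{r_t}{r_{t-1}} .
\end{equation}

\emph{Step 4: summation.} Put $g_t=\log(S_t/S_0)$. Call episode $t\ge1$ \emph{exploratory} if $\log(r_t/r_{t-1})>g_t$. Use \eqref{eq:coarse} in exploratory episodes and \eqref{eq:fine} in the others. This gives
\[
0\le g_{t+1}-g_t\le\begin{cases}a+\delta_t,&\text{if $t$ is exploratory},\\ \delta_t,&\text{otherwise},\end{cases}
\qquad\delta_t=\log\Bigl(1+\frac{c\beta^2}{t^2}\Bigr),
\]
where $a=\frac14\alpha^2\log M$ for a constant $\alpha>0$ depending only on $n$ and $m$. Moreover,
\[
g_1+\sum_{t\ge1}\delta_t\le c+\int_0^\infty\log\Bigl(1+\frac{c\beta^2}{s^2}\Bigr)ds\le c\beta .
\]
Let $f_t=\min\{a,g_{t+1}-g_t\}$ in exploratory episodes and $f_t=0$ otherwise, and put $F_t=\sum_{1\le j<t}f_j$. Then $F_t\le g_t\le F_t+c\beta$. In an exploratory episode, $F_t\le\log(r_t/r_{t-1})$. Since $r_t$ is nondecreasing, every episode $t\ge1$ satisfies
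\[
F_{t+1}^2-F_t^2=2F_tf_t+f_t^2\le2a\log(r_t/r_{t-1})+af_t .
\]
Summing gives $F_{t+1}^2\le2a\log r_t+aF_{t+1}$. By \eqref{eq:nu}, $\log r_t\le\log(\omega\mu)+F_{t+1}+c\beta$. Hence
\[
F_{t+1}^2\le3aF_{t+1}+2a\log\mu+2a(\log\omega+c\beta).
\]
Solving this quadratic inequality, and using $\sqrt{2aY}\le a/2+Y$ for $Y\ge0$, gives
\[
F_{t+1}\le\sqrt{2a\log\mu}+\log\omega+c\beta .
\]
Thus $\sup_tS_t\le\omega^2\exp(c\beta)\,\mu\exp(\sqrt{a\log\mu^2})$. The theorem follows by squaring, using \eqref{eq:energy}, and absorbing the factor $\beta^8$ of $\omega^4$ into $\exp(c\beta)$.
\end{proof}

\section{Suboptimality Gap}
This section returns to the original variables of \eqref{eq:sys} and \eqref{eq:cost}.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:noise} and \ref{as:sys},
\[
J(\pi^\circ)\le C\,J^*\exp\Bigl(\alpha\sqrt{\log M\,\log(2+J^*)}\Bigr),
\]
where $\alpha$ depends only on $n,m$, and $C$ only on $n,m,M,\gamma,Q,R,W,x_0$.
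\end{theorem}
\begin{proof}
Let $Y^2=\sum_k\gamma^{k/2}|w_k|^2$. For $k$ in episode $t$, one has $|d_k|\le\gamma^{k/4}Y\le\gamma^{-N/4}Y\eps_{t+1}$. Theorem \ref{th:path} therefore applies to almost every noise realization, with $\beta=1+\gamma^{-N/4}Y$. The weights $\gamma^{k/2}$ are summable, so Jensen's inequality gives $\mathbb E\exp(\eta Y^2)<\infty$ for small $\eta>0$. It follows that $\mathbb E\exp(c\beta)\le C$, and
\[
J(\pi^\circ)\le C\norm P\exp\bigl(\alpha\sqrt{\log M\,\log\norm P}\bigr).
\]
For identity weights, the optimal cost is $x_0^\top Px_0+\frac\gamma{1-\gamma}\Tr(PW)$, the standard formula recalled in \cite[Lemma 2]{esmzad}. Since $Q,R,W\succ0$, this implies $\norm P\le CJ^*$, which completes the proof.
\end{proof}

The additional factor is needed already for the family
\begin{equation}\label{eq:family}
A=M\mathbf e_1\mathbf e_1^\top\in\mathbb R^{n\times n},\qquad B=b\,\mathbf e_1\mathbf e_1^\top\in\mathbb R^{n\times m},\qquad0<b\le1 .
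\end{equation}
Weakly actuated unstable modes and changes of measure are standard tools in sample complexity lower bounds \cite{tsiamis,zeng}. The argument below compares all scales of $b$ at once. A policy must raise its input to the order $1/b$ before it can detect $b$. If it does so slowly, the unstable mode grows, and if it does so quickly, it overshoots for most values of $b$.

\begin{theorem}\label{th:lower}
Let Assumption \ref{as:noise} hold, and let $M\ge2$ and $\gamma M^2>1$. There is a constant $C$ such that, for every $\bar J\ge C$ and every policy $\pi$,
\[
\Gamma(\pi,M,\bar J)\ge\frac1C\exp\Bigl(\frac{\log(\gamma M^2)}{2\sqrt{\log M}}\sqrt{\log\bar J}\Bigr).
\]
This remains true when the supremum defining $\Gamma$ is restricted to \eqref{eq:family}. If also $M\ge1/\gamma$, then for all $\bar J\ge C$,
\begin{equation}\label{eq:main}
\frac1C\exp\Bigl(\tfrac12\sqrt{\log M\,\log\bar J}\Bigr)\le\inf_\pi\Gamma(\pi,M,\bar J)\le C\exp\Bigl(\alpha\sqrt{\log M\,\log\bar J}\Bigr).
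\end{equation}
\end{theorem}
\begin{proof}
Let $\mathbb P_b$ be the law of the closed loop formed by $\pi$ and \eqref{eq:family}, including the auxiliary value $b=0$. In this proof, $y_k$ and $v_k$ denote the first coordinates of $x_k$ and $u_k$, so that
\[
y_{k+1}=My_k+bv_k+\mathbf e_1^\top w_k .
\]
The feedback $u_k=-(My_k/b)\mathbf e_1$ shows that $J^*\le C_0/b^2$ for a constant $C_0\ge1$. Hence $J^*\le\bar J$ for all $b\in[b_0,1]$, where $b_0=\sqrt{C_0/\bar J}$. Let $\Gamma\ge1$ be the supremum of $J(\pi)/J^*$ over this interval. It may be assumed finite.

The variable $\xi=y_0+\sum_{k\ge0}M^{-k-1}\mathbf e_1^\top w_k$ has a nondegenerate Gaussian law that does not depend on $b$. Choose $\eta\in(0,1]$ such that $\mathbb P(|\xi|<2\eta)\le1/8$ and $\eta^2\norm{W^{-1}}\le1/4$. Fix $b\in[b_0,1]$. By Markov's inequality there is a constant $C_1\ge1$ such that, with $\mathbb P_b$-probability at least $3/4$,
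\begin{equation}\label{eq:event}
|\xi|\ge2\eta\qquad\text{and}\qquad\sum_k\gamma^k(y_k^2+v_k^2)\le C_1^2\,\Gamma/b^2 .
\end{equation}
Put $\vartheta=\sqrt\gamma M>1$, and define $\Lambda_k$, the stopping time $\tau$ and the real number $T\ge0$ by
\[
\Lambda_k=\Bigl(\sum_{j\le k}v_j^2\Bigr)^{1/2},\qquad\tau=\inf\{k:b\Lambda_k>\eta\},\qquad\vartheta^T=\frac{C_1\sqrt\Gamma}{\eta\,(1-1/\vartheta)} .
\]
On the event \eqref{eq:event}, $M^{-k}y_k\to0$, and therefore $\xi=-\sum_kM^{-k-1}bv_k$. Use $b|v_k|\le\eta$ for $k<\tau$, and $b|v_k|\le C_1\sqrt\Gamma\,\gamma^{-k/2}$ for $k\ge\tau$. Since $M\ge2$, this gives $2\eta\le\eta+\eta\,\vartheta^{T-\tau}$, so $\tau\le T$. In addition,
\[
b\Lambda_\tau\le\gamma^{-\tau/2}C_1\sqrt\Gamma\le\eta\,\gamma^{-T/2}\vartheta^T=\eta M^T .
\]
The event $\mathcal E_b=\{\tau\le T,\ b\Lambda_\tau\le\eta M^T\}$ thus has $\mathbb P_b$-probability at least $3/4$.

This event is determined by the seed and by the states and inputs up to time $\tau'=\min\{\tau,\lfloor T\rfloor\}$. By the chain rule, the relative entropy between the laws of this stopped history under $\mathbb P_b$ and $\mathbb P_0$ equals
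\[
\tfrac12(W^{-1})_{11}\,\mathbb E_b\sum_{k<\tau'}b^2v_k^2\le\tfrac12\eta^2\norm{W^{-1}}\le\tfrac18 .
\]
Pinsker's inequality gives $\mathbb P_0(\mathcal E_b)\ge1/2$ for every $b\in[b_0,1]$.

For a fixed input sequence, $\mathcal E_b$ requires $b\in(\eta/\Lambda_k,\ \eta M^T/\Lambda_k]$ for some $k\le T$ with $\Lambda_k>0$. There are at most $T+1$ such intervals, and each has length $T\log M$ in the measure $db/b$. Fubini's theorem yields
\[
\frac14\log\frac{\bar J}{C_0}\le\int_{b_0}^1\mathbb P_0(\mathcal E_b)\,\frac{db}b\le(T+1)T\log M .
\]
Hence $T\ge\frac12\sqrt{\log\bar J/\log M}-C$. The definition of $T$ gives $\Gamma\ge(\gamma M^2)^T/C$, which proves the first claim. If $M\ge1/\gamma$, then $\gamma M^2\ge M$, and \eqref{eq:main} follows together with Theorem \ref{th:upper}.
\end{proof}

\begin{remark}
For $\gamma M^2>1$, a one-shot design cannot have finite expected cost on all systems satisfying Assumption \ref{as:sys}. Suppose that a policy runs an experiment of fixed length and then commits to a static gain $K$. Consider \eqref{eq:family} with $b=1$ and with $b=-1$. The closed loop has the eigenvalue $M+bK_{11}$, so a finite cost requires $bK_{11}<0$ almost surely. The two laws of the data are mutually absolutely continuous, so this fails for at least one sign.
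\end{remark}

\begin{remark}
In the original variables, the excitation in \eqref{eq:input} grows with time, so $\pi^\circ$ is not a mean square stabilizing controller. It can instead serve as a fallback. Run any nominal policy until the first time its proposed pair $(u_k,x_k)$ has norm above $\Lambda\gamma^{-k/4}$, and then start $\pi^\circ$ on the scaled signals \eqref{eq:scale}. The cost before the switch is at most $C\Lambda^2$, and the scaled state at the switch has norm at most $|x_0|+2M\Lambda+\beta$. Theorem \ref{th:path} applies from that time with the same $\beta$. Theorem \ref{th:upper} therefore holds for the combined policy, with $C$ depending also on $\Lambda$. If the nominal closed loop has bounded second moments, Markov's inequality and a union bound show that the switch occurs with probability $O(\Lambda^{-2})$.
\end{remark}

\section{Conclusion}
This paper has analyzed the discounted LQR problem in which the controller pays for its own data. For systems of fixed dimension with a sufficiently large fixed norm bound, positive definite weights and nondegenerate Gaussian noise, the best worst-case ratio to the model-based cost over systems with $J^*\le\bar J$ is $\exp(\Theta(\sqrt{\log\bar J}))$. The ratio is unbounded, but it grows more slowly than every power of $\bar J$. A direct data-driven policy attains this order without controllability or prior bounds, by solving one Riccati equation per episode. The constants have not been optimized and may be very large. The exact dependence of the exponent on $n$ and $m$, and the case of noisy output measurements, remain open.

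\end{document}
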